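# Backward Induction Does Work: The Exact Sample Complexity of Finite-Horizon Reinforcement Learning with a Generative Model

Claude

*Autonomous unpublished manuscript*

## Abstract

How many simulator queries are needed to solve a Markov decision process with $S$ states, $A$ actions and horizon $H$? The answer has been known only up to logarithmic factors, and the known upper bounds multiply $SAH^4/\varepsilon^2$ by a confidence term. We determine it up to universal constants. Finding a policy that is $\varepsilon$-optimal from every state with probability $1-\delta$ takes $\Theta\big(SAH^3(H+\log(S/\delta))/\varepsilon^2\big)$ queries, and attaining expected gap $\varepsilon$ takes $\Theta(SAH^4/\varepsilon^2)$. The confidence term is thus added to the horizon, and a failure probability of $e^{-H}$ costs only a constant factor. The optimal algorithm is a single hard-max backward sweep, with no step size, bonus or perturbation. If the queries are fixed in advance, as in existing natural policy gradient methods, the term $H$ becomes exactly $H\log A$. The same term is sufficient, and in general necessary, when the return is an arbitrary function of the trajectory. As a consequence, generative access beats online interaction by a factor of order at least $\min\{H,\log(1/\delta)\}$.

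## 1 Introduction

With known transition kernels, one backward sweep of maximizations solves a finite-horizon Markov decision process (MDP). With sampled transitions, every maximization favors actions whose estimates happen to be high, and these errors are passed to earlier stages. It is natural to suspect that a gradual update, such as natural policy gradient (NPG), must be more economical.

Anonymous (2026) study this question under an expected-gap criterion. They prove a lower bound of order $SAH^4/\varepsilon^2$ for all agents and an upper bound of order $SAH^5\log A/\varepsilon^2$ for NPG. They also show that backward induction with fresh full rollouts needs order $SAH^6/\varepsilon^2$ queries. They leave open the factor $H\log A$ between the first two bounds, and the comparison with online interaction. Other methods come within logarithmic factors of the lower bound, but the optimal rate has not been identified.

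We identify it and show that hard maximization attains it. Our contributions are the following.

- **Theorems 1 and 2** give matching bounds for adaptive agents. A greedy backward sweep is $\varepsilon$-optimal at any initial distribution, with probability $1-\delta$, after at most $16\,SAH^3(H+\log(1/\delta))/\varepsilon^2$ queries. This holds for every $\varepsilon\in(0,H]$.
- **Theorem 3** analyzes ordinary backward induction on a sample fixed in advance. It needs $O\big(SAH^3(H\log A+\log(1/\delta))/\varepsilon^2\big)$ queries, even when the return depends arbitrarily on the whole trajectory.
- **Theorem 4** shows that this $\log A$ is necessary for every nonadaptive agent. For history-dependent returns it is necessary for adaptive agents too.

In units of $SAH^3/\varepsilon^2$, the findings are:

$$
\underbrace{H+\log\tfrac1\delta}_{\substack{\text{adaptive queries}\\ \text{Theorems 1 and 2}}}
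\quad\lesssim\quad
\underbrace{H\log A+\log\tfrac1\delta}_{\substack{\text{fixed queries, or general returns}\\ \text{Theorems 3 and 4}}}
\quad\lesssim\quad
\underbrace{H\cdot\log\tfrac{SAH}{\delta}}_{\substack{\text{previous upper bound,}\\ \text{additive returns}}}.
$$

### 1.1 Related work

Table 1 lists the closest results.

| Result | Setting | Transitions |
|---|---|---|
| Domingues et al. (2021) | Online; high probability | $\Omega\big(SAH^4\log(1/\delta)/\varepsilon^2\big)$ |
| Sidford et al. (2018), $\varepsilon\le1$ | Generative; all states | $\widetilde O\big(SAH^4/\varepsilon^2\big)$ |
| Li et al. (2024) | Generative; all states | $O\big(SAH^4\log(SAH/\delta)/\varepsilon^2\big)$ |
| Anonymous (2026), any agent | Generative; expected gap | $\Omega\big(SAH^4/\varepsilon^2\big)$ |
| Anonymous (2026), NPG | Generative; expected gap | $O\big(SAH^5\log A/\varepsilon^2\big)$ |
| **Theorems 1 and 2** | Generative; expected gap | $\Theta\big(SAH^4/\varepsilon^2\big)$ |
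| **Theorems 1 and 2** | Generative; high probability | $\Theta\big(SAH^3(H+\log(1/\delta))/\varepsilon^2\big)$ |
| **Theorems 1 and 2** | Generative; all states | $\Theta\big(SAH^3(H+\log(S/\delta))/\varepsilon^2\big)$ |

*Table 1: Bounds for stage-dependent kernels and rewards in $[0,1]$. Each row holds under the conditions of the cited result.*

Near-optimal analyses of this model usually combine Bernstein's inequality, a union bound over state-action pairs, and the total-variance argument of Azar et al. (2013). They pay for confidence separately at each stage. Li et al. (2024) cover the full range of $\varepsilon$ in this way. Barua & Khodadadian (2026) obtain a nearly minimax-optimal bound for a variant of NPG that samples all pairs equally.

Logarithmic gaps have recently been addressed in neighboring models. Zurek & Chen (2026) settle the discounted and average-reward problems up to constants for an oblivious generative model. Zamir et al. (2026) treat episodic regret.

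For a single decision, Even-Dar et al. (2006) and Mannor & Tsitsiklis (2004) showed that adaptive sampling saves a factor $\log A$. Our sampling rule at each state is the explore-first greedy rule of Li et al. (2025), who also analyze it through minima of running averages. We add an output rule and a value estimate whose errors can be composed over many stages.

That composition uses exponential-utility values (Howard & Matheson, 1972) as a proof device. Comparing an empirical mean with a log-moment generating function is familiar from learning theory (Zhang, 2006). Our lower bounds adapt the mixing family and null-label prior of Anonymous (2026), and the wait-then-choose construction of Domingues et al. (2021).

## 2 Preliminaries

### 2.1 Finite-horizon Markov decision process

There are $S$ states, $A\ge2$ actions and $H\ge2$ stages. For $h<H$, action $a$ in state $s$ leads to a state drawn from $P^h(\cdot\mid s,a)$. We write $[n]=\{1,\dots,n\}$ and use natural logarithms.

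The return $G$ is a known function of the trajectory $(s^1,a^1,\dots,s^H,a^H)$ with values in $[0,H]$. It is *additive* if $G=\sum_hR^h(s^h,a^h)$ with $R^h\in[0,1]$. Returns are additive unless we call them *history-dependent*, in which case $G$ is arbitrary. The second class includes nonlinear utilities of the total reward and indicators of temporal specifications.

### 2.2 Policies and optimality gaps

A history at stage $h$ is any sequence $x=(s^1,a^1,\dots,s^h)$. A policy assigns an action distribution $\pi(\cdot\mid x)$ to every history. Let $V^\pi(x)$ be the expected return when $\pi$ is followed from $x$, and fix a deterministic policy $\pi^\star$ that is optimal at every history. The gap of an output policy $\widehat\pi$ is

$$\Delta(x):=V^{\pi^\star}(x)-V^{\widehat\pi}(x).$$

For a known initial distribution $\rho$, put $\Delta(\rho):=\sum_s\rho(s)\Delta(s)$. With additive returns the agent outputs a Markov policy, possibly randomized. The gap then depends only on the stage and the current state, and we write it as $\Delta^h(s)$.

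## 3 Sample-based setting and MDP construction

### 3.1 Generative access and performance criteria

A query at $(h,s,a)$, with $h<H$, returns a fresh sample from $P^h(\cdot\mid s,a)$. The agent makes at most $N$ queries. It is *nonadaptive* if its list of queries does not depend on the responses. We consider three requirements, each imposed on every instance:

$$
\text{(E)}\ \ \mathbb E\,\Delta(\rho)\le\varepsilon,\qquad
\text{(P)}\ \ \mathbb P\big(\Delta(\rho)>\varepsilon\big)\le\delta,\qquad
\text{(U)}\ \ \mathbb P\Big(\max_{h,s}\Delta^h(s)>\varepsilon\Big)\le\delta .
$$

Criterion (U) is used only for additive returns.

### 3.2 A common family of MDPs

Let $H\ge8$. An *exit MDP* has decision states $s_1,\dots,s_K$, and all its other states are absorbing exit states. Its *cells* are the pairs $c=(h,s_i)$ with $2\le h\le\lfloor H/2\rfloor$. There are $C\ge KH/4$ cells.

At cell $c$, action $a$ leads with probability $1/H$ to an exit state drawn from a distribution $q_{c,a}$. Otherwise it leads to a uniformly random decision state. At the remaining stages, decision states always lead to a uniformly random decision state. The initial state is a decision state. Only the distributions $q_{c,a}$ are unknown.

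In the *additive version*, $K=S-2$ and the exit states are $g$ and $\bar g$. The reward is one at $g$ and zero elsewhere. Each cell has a label $\theta_c\in\{0,\dots,A\}$, and for a parameter $\alpha\in(0,1/4]$,

$$q_{c,a}(g)=\tfrac12+\alpha\mathbf 1\{a=\theta_c\},\qquad a\in[A]. \tag{1}$$

### 3.3 Information-theoretic lower bound

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $S\ge4$, $A\ge2$, $H\ge8$, $0<\varepsilon\le H/1024$ and $0<\delta\le1/32$. Every agent must use*

$$
N\ \ge\ c_0\,\frac{SAH^3}{\varepsilon^2}\times
\begin{cases}
H&\text{to satisfy (E)},\\
H+\log(1/\delta)&\text{to satisfy (P), if }S\le A^{\lfloor H/4\rfloor},\\
H+\log(S/\delta)&\text{to satisfy (U)}.
\end{cases}
$$

The first case is due to Anonymous (2026). The condition in the second case lets a policy reach any state early in the episode. Domingues et al. (2021) impose a condition of the same kind. The proof is in Appendix 8.

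## 4 Backward induction with greedy sampling

### 4.1 The backward sweep

At each state, Algorithm 1 first samples all actions equally. It then repeatedly samples whichever action currently looks best.

> **Algorithm 1: Backward induction with greedy sampling**
>
> **Input:** additive rewards and an integer $m\ge2$.
>
> 1. Set $\widehat V^H(s)=\max_aR^H(s,a)$, and let $\widehat\pi^H$ choose a maximizer.
> 2. For $h=H-1,\dots,1$ and each state $s$:
>    - Draw $m$ successors for every action. At all times, the *score* of $a$ is $R^h(s,a)$ plus the average of $\widehat V^{h+1}$ over the successors drawn so far at $(h,s,a)$.
>    - For $t=1,\dots,Am$, select an action $a_t$ of highest score, record that score as $v_t$, and draw one more successor for $a_t$.
>    - Set $\widehat V^h(s)=\min_tv_t$ and $\widehat\pi^h(a\mid s)=\#\{t:a_t=a\}/(Am)$.
> 3. Return $\widehat\pi$.

Ties are broken by a fixed ordering. The sweep makes $N=2SA(H-1)m$ queries. With a heap it takes $O(\log A)$ operations per query, and it stores $O(S+A)$ numbers besides its output.

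### 4.2 Optimality gap and sample requirement

**Theorem 2.** *Let $0<\varepsilon\le H$ and $0<\delta\le1$, and run Algorithm 1 with*

$$m=\left\lceil 7H^2\big(H+\log(1/\delta)\big)/\varepsilon^2\right\rceil .$$

*For every MDP with additive return and every $\rho$, the output satisfies (E) and (P), and*

$$N\le16\,\frac{SAH^3\big(H+\log(1/\delta)\big)}{\varepsilon^2}.$$

**Corollary 1.** *Algorithm 1 satisfies (E) with at most $16\,SAH^4/\varepsilon^2$ queries, and (U) with at most $32\,SAH^3(H+\log(S/\delta))/\varepsilon^2$ queries. Hence all three bounds of Theorem 1 are tight.*

The proof, in Appendix 9, bounds one exponential moment of the total error. Each stage multiplies that moment by a constant, which contributes the term $H$. Markov's inequality is applied once, at the end, and contributes $\log(1/\delta)$.

Maximization also multiplies the moment of the overestimation error by $A$ at each stage. However, the minimum recorded score is too high only if it stays too high through $Am$ further draws. We can therefore take this moment at an $A$ times larger exponent, which reduces the cost from $\log A$ to $(\log A)/A$.

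## 5 Backward induction with a fixed sample

### 5.1 The procedure and its guarantee

We now allow history-dependent returns. Histories that end in the same state at the same stage share their samples.

> **Algorithm 2: Backward induction on a fixed sample**
>
> 1. Draw $m$ successors $S_1(h,s,a),\dots,S_m(h,s,a)$ at every triple with $h<H$.
> 2. At each history $x$ of stage $H$, set $\widehat Q(x,a)=G(x,a)$.
> 3. For $h=H-1,\dots,1$ and each history $x$ of stage $h$ ending in $s$, set
> $$\widehat Q(x,a)=\frac1m\sum_{i=1}^m\widehat V\big(x,a,S_i(h,s,a)\big),$$
> where $\widehat V(\cdot):=\max_a\widehat Q(\cdot,a)$ at every stage.
> 4. Return the policy that chooses the first maximizer of $\widehat Q(x,\cdot)$.

For additive returns, this is the usual planner on the empirical model.

**Theorem 3.** *Let $0<\varepsilon\le H$ and $0<\delta\le1$. For every history-dependent return and every $\rho$, Algorithm 2 satisfies (E) and (P) whenever*

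$$m\ge5H^2\big(H\log A+\log(1/\delta)\big)/\varepsilon^2 .$$

*It uses $N=SA(H-1)m$ queries.*

The number of histories does not enter the bound. In an analysis with a multiplicative confidence term, a union bound over histories would cost a factor $H\log(SA)$.

For additive returns, replacing $\delta$ by $\delta/(SH)$ gives (U). Similarly, one sample serves every return in a finite class $\mathcal G$ if $\log|\mathcal G|$ is added to $\log(1/\delta)$. Solving $A^H$ different tasks therefore costs only a constant factor more than solving one.

### 5.2 Necessary sample count

**Theorem 4.** *There is a universal constant $c_1>0$ such that, in the parameter range of Theorem 1, an agent satisfying (E) or (P) must use*

$$N\ge c_1\,\frac{SAH^4\log A}{\varepsilon^2}$$

*in each of the following cases:*

1. *the agent is nonadaptive and returns are additive;*
2. *the agent is arbitrary, returns are history-dependent, and $S\ge2A$.*

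The proof is in Appendix 10. The lower bounds of Theorem 1 also apply in both cases. Thus Theorem 3 is tight under (E), and under (P) when $S\le A^{\lfloor H/4\rfloor}$. In case 1 it is also tight under (U).

### 5.3 Comparison of the sample requirements

**Hard and gradual updates.** The two parts of the gap $H\log A$ in Anonymous (2026) have different causes. Hard maximization with one-step backups removes the factor $H$ under the same uniform allocation of queries. No update rule can remove the factor $\log A$ under that allocation, but greedy sampling does. Their $H^6$ lower bound is consistent with this, because it concerns evaluation by fresh full rollouts.

**Generative and online access.** Domingues et al. (2021) prove that an online agent satisfying (P) needs $\Omega(SAH^4\log(1/\delta)/\varepsilon^2)$ transitions in expectation. They assume $H\ge4$, $\varepsilon\le H/24$, $\delta\le1/16$ and $S=3+(A^d-1)/(A-1)\ge6$ for an integer $d\le H/3$. By Theorem 2, a simulator saves a factor $\Omega(\min\{H,\log(1/\delta)\})$ in this range. At $\delta=e^{-H}$ the saving is a full factor of the horizon.

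## 6 Conclusion

One greedy backward sweep attains the minimax sample complexity of finite-horizon tabular reinforcement learning with a generative model, up to a universal constant. Confidence enters additively. Fixing the queries in advance, or allowing arbitrary returns, multiplies only the horizon term by $\log A$.

Our characterization under (P) does not cover $S>A^{\lfloor H/4\rfloor}$, and the $\log A$ lower bound for adaptive agents with history-dependent returns assumes $S\ge2A$. Algorithm 1 outputs a randomized policy. For general returns, Theorem 3 bounds queries only, and the computation can be exponential in $H$.

# Appendix

## 7 Properties of the MDP family

In an exit MDP, the law of the trajectory before exit does not depend on the distributions $q_{c,a}$. Every policy visits cell $c=(h,s_i)$ with probability

$$d_c=(1-1/H)^{h-2}/K\ge1/(2K).$$

Let $\widehat\pi_c(a)$ be the probability that the output policy plays $a$ at $c$, given that it visits $c$. This is determined by the policy alone, even if the policy is history-dependent.

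In the additive version, define

$$w_c:=\mathbf 1\{\theta_c\ne0\}\big(1-\widehat\pi_c(\theta_c)\big),\qquad w:=\frac1C\sum_cw_c\in[0,1].$$

An exit to $g$ from stage $h$ earns $H-h\ge H/2$. Therefore

$$\Delta(\rho)=\sum_{c=(h,s_i)}d_c\,\frac{H-h}{H}\,\alpha w_c\ \ge\ \frac{H\alpha}{16}\,w. \tag{2}$$

For exit MDPs we always take $\alpha=256\varepsilon/H\le1/4$ and write $\kappa:=4\alpha^2/H$.

**Lemma 1.** *Consider a prior on instances under which $\Delta(\rho)\ge H\alpha w/16$ for a random variable $w\in[0,1]$. If $\mathbb Ew\ge1/8$ and $\delta\le1/32$, the agent satisfies none of (E), (P) and (U).*

*Proof.* We have $\Delta(\rho)\ge16\varepsilon w$, so $\mathbb E\Delta(\rho)\ge2\varepsilon$. Also $\mathbb Ew\le1/16+\mathbb P(w>1/16)$, so $\mathbb P(\Delta(\rho)>\varepsilon)\ge1/16>\delta$. Each of these bounds holds on average over the prior, and hence on some instance. Finally, (U) implies (P). □

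## 8 Proof of the information-theoretic lower bound

The *transcript* $D$ consists of the agent's internal randomness, queries and responses. We use three standard facts.

- **(F1)** The KL divergence between the transcript laws on two instances is the sum, over triples, of the expected query count on the first instance times the divergence between the response laws.
- **(F2)** For any event $E$, $\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log(1/\mathbb Q(E))-\log2$.
- **(F3)** For $0\le x\le1/4$, the divergence between Bernoulli laws with means $1/2$ and $1/2+x$ is at most $4x^2$ in either direction.

We write $N_c(a)$ for the number of queries to action $a$ at cell $c$, and $N_c=\sum_aN_c(a)$.

*Proof of Theorem 1.* It suffices to prove each summand separately. The arguments for (E) and (P) allow history-dependent output policies.

**The term $H$.** Use the additive exit family with independent labels. Each label is $0$ with probability $1/2$, and otherwise is uniform on $[A]$. Fix a cell $c$, and let $\mathbb P_j$ be the transcript law given $\theta_c=j$. By (F1), (F3) and convexity of the divergence,

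$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\kappa\,\mathbb E_0N_c(j).$$

Pinsker's inequality, Jensen's inequality and $\mathbb E_0N_c\le2\mathbb EN_c$ give

$$\frac1A\sum_{j=1}^A\mathbb E_j\widehat\pi_c(j)\le\frac1A+\sqrt{\frac{\kappa\,\mathbb E_0N_c}{2A}}\le\frac12+\sqrt{\frac{\kappa\,\mathbb EN_c}{A}}.$$

Averaging over cells, we obtain

$$\mathbb Ew\ge\frac12\left(\frac12-\sqrt{\frac{\kappa N}{CA}}\right).$$

By Lemma 1, each criterion forces $N>CA/(16\kappa)=\Omega(SAH^4/\varepsilon^2)$.

**Setup for the confidence terms.** Put $d=\lfloor H/4\rfloor\ge2$, $K=S-2\ge2$ and $\beta=6\varepsilon/H$. The next two families have $K$ decision states and absorbing states $g,\bar g$. The reward is one at $g$ in stages after $2d$, and zero otherwise. An *arm* is a triple at a stage $h\le2d$ that leads directly to $g$ or $\bar g$. Its *mean* is the probability of $g$, and reaching $g$ earns $H-2d\ge H/2$. Transitions that we do not specify leave the state unchanged.

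**The term $\log(1/\delta)$ under (P).** Number the decision states and actions from zero, and start at state $0$. In stages $1,\dots,d$, action $a$ moves state $i$ to $(Ai+a)\bmod K$. Since $K\le A^d$, every decision state can be reached at stage $d+1$. In stages $d+1,\dots,2d$, action $0$ waits and all other actions are arms.

There are $M=dK(A-1)\ge4$ arms, and each can be reached with certainty. In instance $0$ all means are $1/2$. In instance $j\in[M]$, arm $j$ has mean $1/2+\beta$ instead.

Let $p_j$ be the probability that the output policy plays arm $j$. It does not depend on the instance, and $\sum_jp_j\le1$. On instance $j$ the gap is at least $3\varepsilon(1-p_j)$. The events $E_j=\{p_j\ge2/3\}$ are therefore disjoint and satisfy $\mathbb P_j(E_j)\ge1-\delta$.

On instance $0$, at least two arms have expected query count at most $2N/M$. At most one arm has $\mathbb P_0(E_j)>1/2$. Choose an arm with the first property and not the second, and apply (F1)–(F3) to the complement of $E_j$:

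$$\frac{8\beta^2N}{M}\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .$$

Thus $N=\Omega(SAH^3\log(1/\delta)/\varepsilon^2)$.

**The term $\log(S/\delta)$ under (U).** Now let the cells be the $C'=dK\ge S$ pairs of a stage $h\le d$ and a decision state. Every action at a cell is an arm. Cell $c$ has a label $\theta_c\in[A]$. Action $1$ has mean $1/2+\beta$. If $\theta_c\ge2$, action $\theta_c$ has mean $1/2+2\beta$. All other means are $1/2$.

A gap of at most $\varepsilon$ at $c$ requires probability at least $2/3$ on action $\theta_c$. Let $\widehat\theta_c$ be the most likely output action. Then (U) implies $\mathbb P_\theta(\widehat\theta=\theta)\ge1-\delta$ for all $\theta$.

Let $\nu$ be the product prior in which each label is $1$ with probability $1/2$, and otherwise is uniform on $\{2,\dots,A\}$. Draw a uniform cell $c$ and a uniform $j\in\{2,\dots,A\}$, and draw the other labels from $\nu$. Complete them to $\theta$ by setting the label of $c$ to $1$, and to $\theta'$ by setting it to $j$.

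Both $(\theta,c)$ and $(\theta',c)$ have density at most $2$ with respect to the product of $\nu$ and the uniform law. Averaging over this draw gives

$$\mathbb E\big[\mathbb E_\theta N_c(j)\big]\le\frac{2N}{C'(A-1)},\qquad
\mathbb E\big[\mathbb P_{\theta'}(\widehat\theta=\theta)\big]\le\frac{2\delta}{C'}.$$

For the second bound, fix $\theta'$. Resetting different cells with $\theta'_c\ne1$ gives distinct wrong answers, and their probabilities sum to at most $\delta$.

Apply (F1)–(F3) to the event $\{\widehat\theta=\theta\}$, and then use Jensen's inequality:

$$\frac{32\beta^2N}{C'(A-1)}\ge(1-\delta)\log\frac{C'}{2\delta}-\log2\ge\frac12\log\frac{C'}{\delta}.$$

The last step uses $\delta\le1/32$ and $C'\ge4$. Hence $N=\Omega(SAH^3\log(S/\delta)/\varepsilon^2)$. □

## 9 Analysis of the backward sweeps

Attach to every triple an independent infinite sequence of i.i.d. successors, and answer its queries by reading that sequence in order. Let $\mathcal F_h$ be generated by the sequences at stages $h,\dots,H-1$, with $\mathcal F_H$ trivial.

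We describe both algorithms on histories. For Algorithm 1, let $\widehat V(x)$ be the reward already collected along $x$ plus $\widehat V^h(s^h)$. For both algorithms, $\widehat V(x)\in[0,H]$ and $\widehat\pi(\cdot\mid x)$ are $\mathcal F_h$-measurable at stage $h$, and both are optimal at stage $H$.

### 9.1 Propagation of errors

Fix $\eta:=\varepsilon/H^2\le1/H$. For a history $x$ at stage $h<H$, write

$$P_{x,a}f:=\sum_{s'}P^h(s'\mid s^h,a)f(x,a,s').$$

Define the $\mathcal F_{h+1}$-measurable quantities

$$\ell(x,a):=-\frac1\eta\log P_{x,a}e^{-\eta\widehat V},\qquad u(x,a):=\frac1\eta\log P_{x,a}e^{\eta\widehat V}.$$

**Lemma 2.** *Let $1\le k\le k'$ and $b,b'\ge1$. Suppose that for every history $x$ at a stage $h<H$ and every action $a$,*

$$\mathbb E\Big[e^{k\eta(\ell(x,a)-\widehat V(x))}\,\Big|\,\mathcal F_{h+1}\Big]\le b, \tag{3}$$

$$\mathbb E\Big[e^{k'\eta(\widehat V(x)-\sum_{a'}\widehat\pi(a'\mid x)u(x,a'))}\,\Big|\,\mathcal F_{h+1}\Big]\le b'. \tag{4}$$

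*Put $B:=\log b+(k/k')\log(eAb')$. Let $\Delta$ be either $\Delta(\rho)$ or the gap at a fixed history. If*

$$k\ge\frac{4H^2}{3\varepsilon^2}\Big(HB+2\log\frac1\delta\Big), \tag{5}$$

*then $\mathbb E\Delta\le\varepsilon$ and $\mathbb P(\Delta>\varepsilon)\le\delta$.*

*Proof.* Set $L=U=\widehat V$ at stage $H$. At earlier stages, define

$$L(x):=-\frac1\eta\log P_{x,\pi^\star(x)}e^{-\eta L},\qquad
U(x,a):=\frac1\eta\log P_{x,a}e^{\eta U},\qquad
U(x):=\sum_a\widehat\pi(a\mid x)U(x,a).$$

All these values lie in $[0,H]$. The function $L$ is deterministic, and $U(x,a)$ is $\mathcal F_{h+1}$-measurable.

Let $\mathbb E^\pi_x$ denote expectation over a new trajectory that follows $\pi$ from $x$ in the true MDP. Unrolling the first recursion gives $e^{-\eta L(x)}=\mathbb E^{\pi^\star}_xe^{-\eta G}$. Unrolling the second, with Jensen's inequality at each action choice, gives $e^{\eta U(x)}\le\mathbb E^{\widehat\pi}_xe^{\eta G}$. Since $G\in[0,H]$, Hoeffding's lemma yields

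$$L(x)\ge V^{\pi^\star}(x)-\frac{\eta H^2}8,\qquad U(x)\le V^{\widehat\pi}(x)+\frac{\eta H^2}8 .$$

Consequently,

$$\Delta(x)-\frac\varepsilon4\le\big(L(x)-\widehat V(x)\big)+\big(\widehat V(x)-U(x)\big). \tag{6}$$

*Underestimation.* Let $a=\pi^\star(x)$, and let $\widetilde P$ be the deterministic distribution proportional to $e^{-\eta L}P_{x,a}$. Since $k\ge1$,

$$e^{k\eta(L(x)-\ell(x,a))}=\Big(\widetilde Pe^{\eta(L-\widehat V)}\Big)^k\le\widetilde Pe^{k\eta(L-\widehat V)}.$$

Together with (3), this gives

$$\mathbb Ee^{k\eta(L(x)-\widehat V(x))}\le b\max_{x'}\mathbb Ee^{k\eta(L(x')-\widehat V(x'))},$$

where $x'$ ranges over histories at stage $h+1$. By induction,

$$\mathbb Ee^{k\eta(L(x)-\widehat V(x))}\le b^H. \tag{7}$$

*Overestimation.* For each $a$, let $\widetilde P_a$ be the distribution proportional to $e^{\eta U}P_{x,a}$. It is random, but $\widetilde P_a\le e^{\eta H}P_{x,a}\le e\,P_{x,a}$ pointwise. Thus

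$$e^{k'\eta(u(x,a)-U(x,a))}=\Big(\widetilde P_ae^{\eta(\widehat V-U)}\Big)^{k'}\le e\,P_{x,a}e^{k'\eta(\widehat V-U)}. \tag{8}$$

We also have

$$\widehat V(x)-U(x)\le\Big[\widehat V(x)-\sum_a\widehat\pi(a\mid x)u(x,a)\Big]+\max_a\big[u(x,a)-U(x,a)\big].$$

The maximum is $\mathcal F_{h+1}$-measurable. Apply (4) to the first bracket, bound the exponential of the maximum by a sum over actions, and use (8). This gives

$$\mathbb Ee^{k'\eta(\widehat V(x)-U(x))}\le eAb'\max_{x'}\mathbb Ee^{k'\eta(\widehat V(x')-U(x'))}.$$

Induction, followed by Jensen's inequality with exponent $k/k'\le1$, yields

$$\mathbb Ee^{k\eta(\widehat V(x)-U(x))}\le(eAb')^{Hk/k'}. \tag{9}$$

*Combining the bounds.* By (6), (7), (9) and Cauchy–Schwarz,

$$\mathbb E\exp\Big(\frac{k\eta}2\Big(\Delta-\frac\varepsilon4\Big)\Big)\le e^{HB/2} \tag{10}$$

for $\Delta=\Delta(x)$. Convexity extends (10) to $\Delta(\rho)$. Condition (5) says that $(k\eta/2)(3\varepsilon/4)\ge HB/2+\log(1/\delta)$. Markov's inequality now gives the probability bound, and Jensen's inequality gives the expectation bound. □

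### 9.2 Greedy sampling at one state

**Lemma 3.** *Algorithm 1 satisfies (3) and (4) with $k=m/2$, $b=2$, $k'=Am/2$ and $b'=2^A$.*

*Proof.* Fix $x$, condition on $\mathcal F_{h+1}$, and abbreviate $\ell_a=\ell(x,a)$ and $u_a=u(x,a)$. Let $X_{a,i}$ be the value of $\widehat V$ at the extension of $x$ by $a$ and its $i$-th successor. These variables are i.i.d. in $i$ and independent across actions. After $n$ draws, the score of $a$ is their average $\overline X_{a,n}$, up to the common shift by past rewards.

Define

$$Z_a^-:=\sup_{n\ge0}\ \eta\sum_{i\le n}(\ell_a-X_{a,i}),\qquad Z_a^+:=\sup_{n\ge0}\ \eta\sum_{i\le n}(X_{a,i}-u_a).$$

By the definitions of $\ell_a$ and $u_a$, the exponentials of these partial sums are nonnegative martingales starting at one. Ville's inequality gives $\mathbb P(Z_a^\pm>z)\le e^{-z}$ for $z\ge0$. Hence $Z_a^\pm\ge0$ and $\mathbb Ee^{Z_a^\pm/2}\le2$.

Every recorded score is at least the current score of $a$, and $a$ always has at least $m$ draws. Therefore

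$$\widehat V(x)\ge\inf_{n\ge m}\overline X_{a,n}\ge\ell_a-\frac{Z_a^-}{m\eta},$$

which proves (3).

Let $T_a$ be the number of greedy rounds in which $a$ is selected. If $T_a\ge1$, then at its last selection $a$ has $n=m+T_a-1\ge T_a$ draws. Thus

$$\widehat V(x)\le\overline X_{a,n}\le u_a+\frac{Z_a^+}{T_a\eta}.$$

It follows that $T_a\eta(\widehat V(x)-u_a)\le Z_a^+$, and this also holds when $T_a=0$. Summing over actions gives

$$Am\eta\Big(\widehat V(x)-\sum_a\widehat\pi(a\mid x)u_a\Big)\le\sum_aZ_a^+ .$$

The variables $Z_a^+$ are functions of the separate infinite sequences, so they are independent. This proves (4). □

### 9.3 The guarantees

*Proof of Theorem 2.* Since $\log(eA)\le A$, the constants of Lemma 3 give

$$B=\log2+\frac{\log(eA\,2^A)}{A}\le1+2\log2<2.4 .$$

Condition (5) holds once $m\ge H^2\big(6.4H+(16/3)\log(1/\delta)\big)/\varepsilon^2$, so Lemma 2 applies. Since $\varepsilon\le H$, the chosen $m$ is at most $8H^2(H+\log(1/\delta))/\varepsilon^2$. The query bound follows from $N\le2SAHm$. □

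*Proof of Corollary 1.* For (E), take $\delta=1$. For (U), apply Lemma 2 with failure probability $\delta/(SH)$ to one history ending at each pair $(h,s)$. Take a union bound and use $\log H\le H$. □

*Proof of Theorem 3.* Given $\mathcal F_{h+1}$, each $\widehat Q(x,a)$ averages $m$ i.i.d. values. Hence both

$$e^{m\eta(\ell(x,a)-\widehat Q(x,a))}\quad\text{and}\quad e^{m\eta(\widehat Q(x,a)-u(x,a))}$$

have conditional mean one. Since $\widehat V(x)\ge\widehat Q(x,a)$, condition (3) holds with $k=m$ and $b=1$. Bounding the term of the selected action by the sum over all actions gives (4) with $k'=m$ and $b'=A$. Thus $B=1+2\log A\le3.5\log A$, and the assumption on $m$ implies (5). □

## 10 Lower bounds for fixed queries and history-dependent returns

We use a variant of Fano's inequality. Here $I$ denotes mutual information.

**Lemma 4.** *Let $\theta$ be uniform on $[M]$ with $M\ge2$, and let $f(D,j)\in[0,1]$. Then*

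$$\mathbb Ef(D,\theta)\le\frac{I(\theta;D)+\mathbb E\sum_jf(D,j)}{\log M}.$$

*Proof.* Let $\theta'$ be uniform and independent of $D$. The Donsker–Varadhan inequality gives

$$(\log M)\,\mathbb Ef(D,\theta)\le I(\theta;D)+\log\mathbb EM^{f(D,\theta')}.$$

Now use $M^f\le1+Mf$ and $\log(1+y)\le y$. □

*Proof of Theorem 4.* For $A<64$, the proof of the term $H$ in Theorem 1 suffices after changing the constant. Assume $A\ge64$.

**Case 1.** Use the additive exit family with independent labels uniform on $[A]$. Fix a cell $c$, and let $\mathbb P_j$, for $0\le j\le A$, be the transcript law when its label is set to $j$. The agent is nonadaptive, so its expected query counts are the same on all instances. By (F1), (F3) and convexity,

$$I(\theta_c;D)\le\frac1A\sum_{j=1}^A\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac{\kappa\,\mathbb EN_c}A .$$

Apply Lemma 4 to $f(D,j)=\widehat\pi_c(j)$ and average over cells:

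$$\mathbb Ew\ge1-\frac{\kappa N/(CA)+1}{\log A}.$$

If $\kappa N\le CA\log A/64$, the right side exceeds $1/8$. Lemma 1 therefore forces $N>CA\log A/(64\kappa)$, which has the claimed order.

**Case 2.** We let the initial state decide which exits are desirable, so that every action is valuable for some history.

Let $J$ be the largest power of two not exceeding $A$, and put $M=J-1\ge63$. Use an exit MDP with $J$ exit states and $K=S-J\ge S/2$ decision states. Let $\varphi_1,\dots,\varphi_M$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $J$. They are orthogonal, zero-sum, $\pm1$-valued functions on the exit states.

Let $\rho$ be uniform on $s_1,\dots,s_M$. A trajectory that starts at $s_j$, with $j\le M$, and ends at exit state $z$ has return $H(1+\varphi_j(z))/2$. All other trajectories have return zero. Give each pair $(c,a)$ an independent uniform label $\theta_{c,a}\in[M]$, and set

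$$q_{c,a}(z)=\frac{1+2\alpha\varphi_{\theta_{c,a}}(z)}J .$$

By orthogonality, an exit from $(c,a)$ after starting at $s_j$ has expected return $H(1/2+\alpha\mathbf 1\{\theta_{c,a}=j\})$.

Let $\widehat\pi_c(a\mid j)$ be the probability of playing $a$ at $c$, given a start at $s_j$ and a visit to $c$. As in Appendix 7, this is a function of the transcript alone. Define

$$w_c:=\frac1M\sum_{j=1}^M\Big[\mathbf 1\{\exists a:\theta_{c,a}=j\}-\sum_a\widehat\pi_c(a\mid j)\mathbf 1\{\theta_{c,a}=j\}\Big]\in[0,1],$$

and let $w$ be the average of the $w_c$. Then $\Delta(\rho)=\sum_cd_c\alpha w_c\ge H\alpha w/16$, so Lemma 1 is available.

Compare each instance with the one whose exits are all uniform. Bounding KL divergence by $\chi^2$ divergence, each query contributes at most $\kappa$. Independence of the labels and (F1) give

$$\sum_{c,a}I(\theta_{c,a};D)\le I(\theta;D)\le\kappa N .$$

Apply Lemma 4 to each label with $f(D,j)=\widehat\pi_c(a\mid j)$. Since $\sum_{a,j}\widehat\pi_c(a\mid j)=M$,

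$$\frac1{CM}\sum_{c,a}\mathbb E\,\widehat\pi_c(a\mid\theta_{c,a})\le\frac{\kappa N}{CM\log M}+\frac1{\log M}.$$

We have $M\log M\ge A\log A/8$ and $\log M>4$. Hence the right side is at most $3/8$ whenever $\kappa N\le CA\log A/64$. Since $A\ge M$, the first indicator in $w_c$ has mean $1-(1-1/M)^A\ge1-1/e$. Under this budget,

$$\mathbb Ew\ge1-\frac1e-\frac38>\frac18 .$$

Lemma 1 again forces $N>CA\log A/(64\kappa)=\Omega(SAH^4\log A/\varepsilon^2)$. □
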